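\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\title{Condescension Can Overcome Herding\\ with Bounded Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard two-state model of sequential social learning, bounded signals lead to wrong herds. We show that this failure can disappear when agents are condescending, that is, when they underestimate the quality of their peers' information. Some condescending belief makes the probability of a correct action tend to one if and only if the distribution of private beliefs has no atom at either end of its support. If signals are non-atomic and Bayesian updating never jumps into a cascade, an arbitrarily small misspecification suffices. One simple form of condescension works for all symmetric private belief distributions with a bounded density.
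\end{abstract}

\section{Introduction}

People who learn from each other's choices come to rely less on what they know themselves, and so their own choices become less informative. When private signals have bounded strength, the consequence is severe: with positive probability, all but finitely many agents choose wrongly \citep{BHW,Banerjee,SS}.

\cite{ABMPT} show that social learning can benefit from \emph{condescension}, a misspecification in which agents think that others are less informed than they are. Their signals are unbounded, so that well-specified agents already learn the state, and the benefit is that learning is faster. This paper asks whether condescension can produce learning where there would otherwise be none.

It can. We study their model with bounded signals, and say that \emph{society learns} if the probability that agent $n$ errs tends to zero and the fraction of agents who err tends to zero almost surely. Our main result is that society learns under some condescending belief if and only if the distribution of private beliefs has no atom at either end of its support. This requires neither symmetry nor regular tails. If signals are non-atomic and cascade-free, meaning that Bayesian updating never jumps into a cascade, then the perceived distribution can be arbitrarily close to the true one.

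For symmetric signals the belief can take a simple form, which we call \emph{dilution}. Each agent thinks that each of her peers has a random reliability $V$, and that the peer's signal is genuine with probability $V$ and is noise otherwise. If $V^2$ is uniform on $[0,1]$, then society learns for every symmetric distribution of private beliefs that has a bounded density.

For symmetric, non-atomic, cascade-free signals with polynomial tails, we find the exact order of the expected number of mistakes at every degree of dilution. As an example, let private beliefs be uniform on $[1/4,3/4]$. Well-specified agents then herd on the wrong action with probability $1/4$. Now let agents believe that $V$ is uniform on $[1-\kappa,1]$. Society learns for every $\kappa\in(0,3/4]$, however small, and fails to learn for $\kappa>3/4$. The best degree is $\kappa=1/4$, at which the first $N$ agents make $\Theta(N^{1/3}\log N)$ mistakes in expectation.

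Learning here does not take the form of a correct herd. Every consensus is eventually overturned, and the public belief stays bounded away from certainty. But a dissenter needs a strong contrary signal, and such signals are more frequent, by a constant factor, when the consensus is wrong. Suitable condescension makes the chance of dissent after $k$ identical actions decline like $1/k$. At that rate, a constant factor in the chance of dissent becomes a difference in the tail exponent of the length of a consensus. Correct runs of actions then outlast wrong ones so greatly that they contain almost all agents.

The rate $1/k$ is delicate: among the regular, symmetric beliefs with polynomial tails defined below, it requires the perceived tail exponent to exceed the true one by exactly one. Dilution produces this gap automatically. The proofs have two main ingredients. One is a renewal argument for runs whose lengths are dependent and have infinite mean. The other constructs a perceived distribution from the belief dynamics that it should generate.

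\paragraph{Related Literature.}
The model of misspecification is due to \cite{ABMPT}. For unbounded, symmetric, tail-regular signals with distinct true and perceived exponents, they show that the expected number of mistakes is finite exactly when the perceived exponent exceeds the true one by less than one. At a gap of one, both actions are taken infinitely often. With bounded signals, that boundary is where learning occurs. They also ask how the expected and discounted numbers of mistakes vary with the perceived distribution. Theorem~\ref{thm:rates} answers a bounded-signal version of this question. The method of studying runs through the deterministic path of beliefs along a herd comes from \cite{HMT}, \cite{RV} and \cite{ABMPT}. \cite{BHJ} study whether disclosure and transfers can make learning efficient, again with unbounded signals.

Known routes to learning with bounded signals include richer action sets \citep{Lee}, special observation networks \citep{ADLO,Sugano}, and prescribed protocols \citep{CHT}. In \cite{GPRM}, payoff disturbances make cascades temporary and beliefs converge to the truth, while actions remain noisy. Closest to us are papers in which some agents act mainly on their own signals. \cite{BW} show, largely numerically, that overconfident agents can benefit a group. \cite{PRSS} let agent $n$ ignore the history with an exogenous probability of order $1/n$, and obtain an error probability of that order. \cite{HS} let the other agents misjudge this probability. Our agents are identical, see all past actions, and maximize the perceived probability of being right. The rate at which they dissent comes from their own updating. The idea of switching between hypotheses only on increasingly extreme evidence goes back to \cite{Cover}.

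\cite{BH} and \cite{FII} give general criteria for the convergence of misspecified beliefs, and the latter show that arbitrarily small misspecification can destroy social learning. We find that it can also create learning, although beliefs do not converge. Conditions under which well-specified agents never enter a cascade are studied by \cite{HH} and \cite{SST}.

\section{Model}

\subsection{Social Learning with Misspecification}

The state $\theta\in\{\ell,h\}$ takes each value with probability $1/2$. Agents $n=1,2,\ldots$ act in order. Agent $n$ sees $a_1,\ldots,a_{n-1}$ and a private signal $s_n$, and chooses $a_n\in\{\ell,h\}$ with the aim of matching the state. Given the state, signals are i.i.d. For $a\in\{\ell,h\}$ we write $a'$ for the other element.

We identify a signal with the centered private belief $z_n=2\BP(\theta=h\mid s_n)-1$. Its unconditional distribution $\mu$ has mean zero. Its distribution is $(1+z)\mu(\dd z)$ in state $h$ and $(1-z)\mu(\dd z)$ in state $\ell$. Every mean-zero distribution on $[-1,1]$ describes a signal in this way.

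\begin{assumption}[Bounded Signals]
Throughout, the smallest interval containing the support of $\mu$ is $[-b_h,b_\ell]$, where $b_h,b_\ell\in(0,1)$.
\end{assumption}

Thus $b_a$ measures the strongest possible evidence against $a$. We call $-b_h$ and $b_\ell$ the \emph{endpoints} of $\mu$. A distribution is \emph{symmetric} if it is invariant under $z\mapsto-z$, and in that case we write $b=b_h=b_\ell$.

As in \cite{ABMPT}, each agent reads her own signal correctly, but believes that the signals of the others are described by a mean-zero \emph{perceived distribution} $\tilde\mu$. These beliefs are commonly known. The \emph{public belief} $\tilde\pi_n$ is the probability of $h$ given $a_1,\ldots,a_{n-1}$, computed under $\tilde\mu$. By Bayes' rule, agent $n$ chooses $h$ if $z_n>1-2\tilde\pi_n$ and $\ell$ if $z_n<1-2\tilde\pi_n$. An indifferent agent copies her predecessor, where $a_0=h$.\footnote{After an action of perceived probability zero, the public belief may be reset by any common rule. Such actions do not occur under the perceived distributions in our positive results.}

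\subsection{Learning}

Let $W_N=\#\{n\le N: a_n\ne\theta\}$.

\begin{definition}
\emph{Society learns} if $\BP(a_n=\theta)\to1$ and $W_N/N\to0$ almost surely.
\end{definition}

Both requirements refer to the true distribution. Each implies $\BE[W_N]=o(N)$, and whenever we show that learning fails we show that this weaker property fails. With bounded signals one cannot ask that $a_n\to\theta$ almost surely, as no decision rules achieve this.\footnote{If $a_n\to h$ almost surely in state $h$, then some fixed sequence of actions that is eventually $h$ has positive probability in that state. The conditional probabilities of leaving this sequence are summable. As likelihood ratios are bounded, they are also summable, and less than one, in state $\ell$. So the sequence has positive probability in state $\ell$.}

\subsection{The Well-Specified Case}

When $\tilde\mu=\mu$, a wrong herd forms with positive probability and society does not learn \citep{SS}. The \emph{cascade set} consists of the public beliefs with $2\tilde\pi-1\notin(-b_h,b_\ell)$. At these beliefs one action is optimal for every signal.

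A distribution with the same endpoints as $\mu$ is \emph{cascade-free} if updating according to it never moves the public belief from outside the cascade set into it. For example, the uniform distribution on $[-b,b]$ is cascade-free (Lemma~\ref{lem:free}). This property does not prevent wrong herds. If $\mu$ is symmetric, non-atomic and cascade-free, then the well-specified public belief converges to $(1\pm b)/2$, and the eventual herd is wrong with probability $(1-b)/2$.

\subsection{Condescension}

We call $\tilde\mu$ \emph{condescending} if it is a mean-preserving contraction of $\mu$ and differs from $\mu$. That is, agents regard their peers' signals as strictly less informative, in Blackwell's sense, than they are.

\begin{definition}
Let $V\in[0,1]$ have a density $g$ that is Lipschitz near $1$, with $g(1)>0$. The \emph{dilution} of $\mu$ by $V$ is the distribution of $Vz$, where $z\sim\mu$ is independent of $V$. Its \emph{degree} is $\kappa=1/g(1)$.
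\end{definition}

Suppose that a peer knows her reliability $V$, and that with probability $1-V$ her signal is replaced by an independent draw from $\mu$. On seeing $z$, her centered belief is $Vz$. Hence dilutions are condescending. If $U$ is uniform on $[0,1]$, then $V=U^\kappa$ has degree $\kappa$, and for $\kappa\le1$ so does $V=1-\kappa U$. In both examples the misspecification vanishes as $\kappa\to0$.

Two further terms are needed. A symmetric distribution with endpoints $\pm b$ is \emph{tail-regular} with exponent $\alpha>0$ if it gives $(b-y,b]$ mass $\Theta(y^\alpha)$ as $y\to0$. As usual, $\Theta$ denotes upper and lower bounds up to positive constants. A perceived distribution is \emph{regular} if it has the same endpoints as $\mu$, has no atoms except possibly at $0$, is cascade-free, and has the following monotonicity property: near each boundary of the cascade set, the public belief after a conforming action is a nondecreasing function of the public belief before it. Every cascade-free dilution of a symmetric, non-atomic $\mu$ is regular (Lemma~\ref{lem:dilution}).

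\section{Results}

The first theorem identifies the bounded signals for which condescension can lead to learning. Section~\ref{sec:dynamics} explains the ideas behind the results, and the proofs are in the appendix.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item society learns under some perceived distribution;
\item society learns under some condescending perceived distribution;
\item neither endpoint of $\mu$ is an atom.
\end{enumerate}
If $\mu$ is non-atomic and cascade-free, then the perceived distribution in (ii) can be chosen arbitrarily close to $\mu$ in total variation.
\end{theorem}

Among well-specified agents, all bounded signals lead to wrong herds. Theorem~\ref{thm:main} separates these failures. With finitely many signals, as in \cite{BHW}, no common misperception of the signal distribution restores learning. With non-atomic signals some condescension always does, and if they are also cascade-free then very little is needed. Some condition on cascades is necessary for this last statement. If well-specified agents with non-atomic signals can reach the interior of the cascade set, then by continuity so can agents with any nearby perceived distribution.

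The perceived distribution in Theorem~\ref{thm:main} is tailored to $\mu$. The next theorem shows that a single view of others' reliability works for a large class of signals.

\begin{theorem}\label{thm:universal}
Suppose that $\mu$ is symmetric and has a bounded density.
\begin{enumerate}
\item Society learns under the dilution of $\mu$ by $V=\sqrt U$, where $U$ is uniform on $[0,1]$.
\item If $\mu$ is cascade-free, then society learns under every dilution of degree $\kappa\le1/2$.
\end{enumerate}
\end{theorem}

For tail-regular signals we can determine how much dilution is too much, and how much is best.

\begin{theorem}\label{thm:rates}
Suppose that $\mu$ is symmetric, non-atomic, cascade-free and tail-regular with exponent $\alpha$. Let
\[
\kappa^*=\frac{\alpha(1-b)}{\alpha+1},\qquad \bar\kappa=\frac{\alpha(1+b)}{\alpha+1},\qquad \lambda=\frac{1-b}{1+b}.
\]
Under a dilution of degree $\kappa$, society learns if and only if $\kappa\le\bar\kappa$. Moreover,
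\[
\BE[W_N]=
\begin{cases}
\Theta\big(N^{1-\kappa/\kappa^*+\kappa/\bar\kappa}\big)&\text{if }0<\kappa<\kappa^*,\\
\Theta\big(N^{\lambda}\log N\big)&\text{if }\kappa=\kappa^*,\\
\Theta\big(N^{\kappa/\bar\kappa}\big)&\text{if }\kappa^*<\kappa<\bar\kappa,\\
\Theta\big(N/\log N\big)&\text{if }\kappa=\bar\kappa,\\
\Theta(N)&\text{if }\kappa>\bar\kappa.
\end{cases}
\]
\end{theorem}

As $\kappa$ grows, the exponent falls linearly from $1$ to $\lambda$ and then rises linearly back to $1$. The distribution of $V$ affects these orders only through its degree. Since
\[
\sum_n\delta^n\BP(a_n\ne\theta)=(1-\delta)\sum_N\delta^N\BE[W_N],
\]
the same expressions, with $N=1/(1-\delta)$, give the order of the discounted number of mistakes as $\delta\to1$.

The exponent $\lambda$ is the reciprocal of the largest likelihood ratio of a signal. Other regular, symmetric beliefs cannot improve on it.

\begin{proposition}\label{prop:barrier}
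Suppose that $\mu$ is symmetric and non-atomic, and that $\tilde\mu$ is symmetric and regular. Then $\BE[W_N]\ge N^{\lambda-o(1)}$, where $\lambda=(1-b)/(1+b)$.
\end{proposition}

The next proposition describes the two ways in which learning fails, in terms of tail exponents.

\begin{proposition}\label{prop:gap}
Suppose that $\mu$ and $\tilde\mu$ are symmetric and tail-regular, with exponents $\alpha$ and $\tilde\alpha$, and that $\tilde\mu$ is regular. If $\tilde\alpha<\alpha+1$, then a wrong herd forms with positive probability. If $\tilde\alpha>\alpha+1$, then almost surely no herd forms, and $\BE[W_N]=\Theta(N)$.
\end{proposition}

Dilution preserves the endpoints, because agents allow that a peer may be almost fully reliable. If they also misjudge the endpoints slightly, in either direction, the long-run loss remains small.

\begin{proposition}\label{prop:robust}
Suppose that $\mu$ is symmetric and non-atomic, that its dilution by $V$ is cascade-free, and that society learns under this dilution. Let $W_N^t$ be the number of mistakes when the perceived distribution is instead that of $tVz$. Then
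\[
\lim_{t\to1}\ \limsup_{N\to\infty}\frac{\BE[W^t_N]}{N}=0.
\]
\end{proposition}

\section{Dynamics}\label{sec:dynamics}

\subsection{Belief Updating}

Suppose that the last action was $a$, and that the public belief gives state $a$ probability $(1+m)/2$, where $m\ge0$. We call $m$ the \emph{confidence}. Let $x$ be the next agent's evidence against $a$, so that $x=-z$ if $a=h$ and $x=z$ if $a=\ell$. She switches to $a'$ if and only if $x>m$. Define
\[
S_a(m)=\mu(x>m),\qquad T_a(m)=\tilde\mu(x>m),\qquad Q_a(m)=\int_{x>m}x\,\dd\tilde\mu .
\]
We drop the subscript when $a$ is fixed.

The perceived probability of a switch is $T-Q$ in state $a$ and $T+Q$ in state $a'$. Hence if $a$ is repeated, the confidence becomes
\begin{equation}\label{eq:Psi}
\Psi(m)=\frac{m+w(m)}{1+mw(m)},\qquad\text{where } w=\frac{Q}{1-T}.
\end{equation}
If the agent switches, the confidence in the new action is
\begin{equation}\label{eq:J}
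J(m)=\frac{e(m)-m}{1-m\,e(m)},\qquad\text{where } e=\frac QT.
\end{equation}
Note that $\Psi(m)\ge m$ and $J(m)>0$. So the public belief always favors the last action, which is the overturning principle of \cite{SS}.

A distribution with the endpoints of $\mu$ is cascade-free when $\Psi_a(m)<b_a$ and $J_a(m)<b_{a'}$ for both $a$ and all $m\in[0,b_a)$. The monotonicity property in the definition of regularity says that $\Psi_a$ is nondecreasing on some interval $[m^*,b_a)$.

The true probability of a switch is
\[
p_a(m)=\int_{x>m}(1-x)\,\dd\mu\quad\text{if }a=\theta,\qquad\qquad
q_a(m)=\int_{x>m}(1+x)\,\dd\mu\quad\text{if }a\ne\theta .
\]
Both functions are nonincreasing, and $0<p_a\le q_a<1$ on $[0,b_a)$. Furthermore,
\begin{equation}\label{eq:pq}
\frac{1+m}{1-m}\,p_a(m)\le q_a(m)\le\frac{1+b_a}{1-b_a}\,p_a(m).
\end{equation}

\subsection{Runs}

A \emph{run} is a maximal block of consecutive agents who take the same action. Suppose that $\tilde\mu$ is regular. For each $a$, fix any $m_0\in(0,b_a)$, and define the \emph{reference path} by $m_{k+1}=\Psi_a(m_k)$. Let
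\[
A_a(k)=\prod_{i<k}\big(1-p_a(m_i)\big),\qquad B_a(k)=\prod_{i<k}\big(1-q_a(m_i)\big).
\]
These are the probabilities that a correct run and a wrong run, starting from confidence $m_0$, continue for $k$ more periods. Actual runs start from a confidence that depends on the entire past. This affects their survival probabilities only by a bounded factor.

\begin{lemma}[Comparison of runs]\label{lem:runs}
Suppose that $\tilde\mu$ is regular. Then $m_k\to b_a$, and there is a constant $C$ with the following property. Conditional on the state and on any history whose last action starts a run of $a$, the length $\tau$ of this run satisfies
\begin{equation}\label{eq:compare}
C^{-1}A_a(k)\le\BP(\tau>k)\le CA_a(k)\qquad\text{for all }k\ge0
\end{equation}
if $a=\theta$, and the same bounds with $B_a$ if $a\ne\theta$. In both cases $\BP(\tau=1)\ge1/C$.
\end{lemma}

\subsection{Learning without Herding}

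Write $\bar A_a(N)=\sum_{k<N}A_a(k)$ and $\bar B_a(N)=\sum_{k<N}B_a(k)$.

\begin{lemma}[Characterization of learning]\label{lem:char}
Suppose that $\tilde\mu$ is regular and that $A_h(k)=\Theta(A_\ell(k))$, as is the case when $\mu$ and $\tilde\mu$ are symmetric.
\begin{enumerate}
\item In each state $\theta$, $\BE[W_N\mid\theta]=\Theta\big(N\bar B_{\theta'}(N)/\bar A_\theta(N)\big)$.
\item Society learns if and only if $A_h(k)\to0$ and $\sum_kA_h(k)=\infty$.
\end{enumerate}
\end{lemma}

Under these hypotheses, society learns exactly when correct runs are finite but have infinite expected length. If correct runs could last forever, then so could wrong runs, since signals are bounded. If correct runs had finite expected length, then a positive fraction of agents would dissent from them. Between these two cases switches become rare, and a typical agent belongs to a long run. By \eqref{eq:pq}, long runs are much more likely to be correct than wrong.

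\subsection{The Effect of Dilution}

Let $\mu$ be symmetric and non-atomic, consider a cascade-free dilution, and let $G(m)=\int_m^bS$. Close to the endpoint, dilution replaces the tail $S$ by a multiple of its integral $G$. Agents therefore regard dissent as far less likely than it is, and learn little from its absence:
\[
m_{k+1}-m_k\approx\frac{1-b^2}{\kappa}\,G(m_k).
\]
Since $G'=-S$, in each period $\log G(m_k)$ falls by about $(1-b^2)S(m_k)/\kappa$. The true switching probabilities are about $(1-b)S(m_k)$ and $(1+b)S(m_k)$. These three quantities are proportional whatever the shape of $S$, and so
\[
A(k)\approx G(m_k)^{\kappa/(1+b)},\qquad B(k)\approx G(m_k)^{\kappa/(1-b)}.
\]
Because $G(m_k)\to0$, every run ends, no matter how small $\kappa$ is. For tail-regular signals $G(m_k)$ is of order $k^{-(\alpha+1)/\alpha}$, and so $A(k)$ and $B(k)$ are of orders $k^{-\kappa/\bar\kappa}$ and $k^{-\kappa/\kappa^*}$. Thus $\kappa^*$ is the degree above which wrong runs have finite expected length, and $\bar\kappa$ is the degree above which correct runs do. Lemma~\ref{lem:dilution} makes these approximations precise.

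For general signals the two tails may be irregular and very different from each other. To prove Theorem~\ref{thm:main} we first choose maps $\Psi_h$ and $\Psi_\ell$ that meet the conditions of Lemma~\ref{lem:char}, and then solve \eqref{eq:Psi} for a perceived distribution that generates them.

\section{Conclusion}

Wrong herds under bounded signals depend on what agents believe about each other. Unless an endpoint of the signal distribution is an atom, there is a condescending belief under which self-interested agents overturn every consensus and yet are almost always right. For symmetric signals with a bounded density, a simple doubt about the reliability of others is enough.

We have assumed two states and a perceived distribution that is common to all agents, and our rates are for symmetric signals. The polynomial number of mistakes in Theorem~\ref{thm:rates} exceeds the logarithmic number that \cite{PRSS} obtain with exogenous dissent. Proposition~\ref{prop:barrier} shows that regular, symmetric beliefs cannot close this gap. We leave open whether other perceived distributions can.

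\appendix

\section{Preliminaries}

Fix $a$, write $b=b_a$, and let the perceived distribution have the endpoints of $\mu$. Rearranging \eqref{eq:Psi} shows that for $m\in[0,b)$,
\begin{equation}\label{eq:free}
\Psi(m)<b\iff(1-bm)Q(m)+(b-m)T(m)<b-m.
\end{equation}
Since $m<e(m)\le b$, equation \eqref{eq:J} gives
\begin{equation}\label{eq:Jbound}
J(m)\le e(m)\qquad\text{and}\qquad J(m)\le\frac{e(m)-m}{1-b^2}\le\frac{b-m}{1-b^2}.
\end{equation}

\begin{lemma}\label{lem:free}
Let $\mu$ be symmetric and non-atomic. If $\mu$ is cascade-free, then so is each of its dilutions. The dilution by $\sqrt U$ is always cascade-free. So is the uniform distribution on $[-b,b]$.
\end{lemma}

\begin{proof}
All these distributions are symmetric and non-atomic, with endpoints $\pm b$. Hence $J(m)\le e(m)<b$, and only \eqref{eq:free} needs to be checked. Dilution weakly lowers both $T$ and $Q$, which proves the first claim.

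Let $t=m/b$. For $V=\sqrt U$, using $x\le b$ and $\mu(x>0)=1/2$, we have $T\le(1-t^2)/2$ and $Q\le b(1-t^3)/3$. Hence
\[
Q+(b-m)T\le(b-m)\left(\frac{1+t+t^2}{3}+\frac{1-t^2}{2}\right)=(b-m)\left(1-\frac{(1-t)^2}{6}\right)<b-m.
\]
For the uniform distribution, $T=(1-t)/2$ and $Q=b(1-t^2)/4$, so that $Q+(b-m)T=(b-m)(3-t)/4<b-m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
The function $J_{a'}$ is continuous and less than $b_a$ on $[0,b_{a'})$, and by \eqref{eq:Jbound} it tends to zero at $b_{a'}$. So there is $\bar m\in[m_0,b_a)$ such that the confidence after the first action of any run of $a$, including an initial run, is at most $\bar m$. In particular, $\BP(\tau=1)\ge p_a(\bar m)>0$.

The map $\Psi$ is continuous, takes $[0,b)$ into itself, and satisfies $\Psi(m)>m$ there. As $\Psi(m)-m$ is bounded away from zero on compact subsets of $[0,b)$, the iterates $\Psi^k$ converge to $b$ uniformly on $[0,\bar m]$. Let $\Psi$ be nondecreasing on $[m^*,b)$. Choose $K<L$ such that
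\begin{equation}\label{eq:KL}
m^*<\min_{[0,\bar m]}\Psi^{K}\qquad\text{and}\qquad\max_{[0,\bar m]}\Psi^{K}<\min_{[0,\bar m]}\Psi^{L}.
\end{equation}
Then $\Psi^{L+i}(m)\ge\Psi^{K+i}(m')$ for all $m,m'\in[0,\bar m]$ and $i\ge0$. Since $p$ is nonincreasing,
\begin{align*}
\prod_{i<k}\big(1-p(\Psi^i(m))\big)
&\ge(1-p(0))^L\prod_{i<k-L}\big(1-p(\Psi^{K+i}(m'))\big)\\
&\ge(1-p(0))^L\prod_{i<k}\big(1-p(\Psi^{i}(m'))\big).
\end{align*}
The left side is $\BP(\tau>k)$ for a correct run that starts from confidence $m$. Taking $m'=m_0$, and then exchanging the roles of $m$ and $m'$, gives \eqref{eq:compare}. The same argument applies with $q$ in place of $p$.
\end{proof}

\section{Characterization of Learning}

This section proves Lemma~\ref{lem:char}. Condition on the state $\theta$, and write $A=A_\theta$ and $B=B_{\theta'}$. By \eqref{eq:pq}, there is $\rho>1$ such that $q_a\ge\rho p_a$ along both reference paths. Since $1-\rho p\le(1-p)^\rho$, we have $B_a\le A_a^\rho$. The hypothesis $A_h=\Theta(A_\ell)$ then gives
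\begin{equation}\label{eq:BA}
B(k)=O\big(A(k)^\rho\big).
\end{equation}
By Lemma~\ref{lem:runs}, given the history at the start of a run, the expectation of $\min(\tau,N)$ is within a factor $C$ of $\bar A(N)$ if the run is correct, and of $\bar B(N)$ if it is wrong. In both cases it is $O(\bar A(N))$.

\subsection{The Expected Number of Mistakes}

Let $R$ and $R'$ be the numbers of correct and wrong runs that start by time $N$, so that $|R-R'|\le1$. The sum of $\min(\tau,N)$ over all these runs lies between $N$ and $2N$. The sum over the wrong ones lies between $W_N$ and $W_{2N}$.

Taking expectations, we get $\BE[R]\le2CN/\bar A(N)$ and $\BE[W_N]\le C\bar B(N)\BE[R']$. As $\bar A(N)\le N$, it follows that
\begin{equation}\label{eq:upper}
\BE[W_N]\le C(2C+1)\,N\bar B(N)/\bar A(N).
\end{equation}
Note that this bound uses only \eqref{eq:compare} and its analogue for wrong runs.

In the other direction, $N=O\big(\bar A(N)\BE[2R'+1]\big)$, and $\BE[R']\ge\BP(a_1\ne\theta)>0$. Hence $\BE[R']$ is at least a constant times $N/\bar A(N)$. Also $\BE[W_{2N}]\ge C^{-1}\bar B(N)\BE[R']$. Replacing $N$ by $2N$ or $2N+1$ changes $\bar A$ and $\bar B$ by a factor of at most three. This proves part (i).

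We can now prove necessity in part (ii). If $\sum_kA_h(k)<\infty$, then $\BE[W_N]=\Theta(N)$ by part (i). If $A_h(k)\not\to0$, then $\sum_kp_h(m_k)<\infty$. By \eqref{eq:pq}, $\sum_kq_h(m_k)<\infty$, and so $B_h(k)\not\to0$. A wrong herd then has positive probability in state $\ell$.

In the rest of this section we assume that $A(k)\to0$ and $\bar A(N)\to\infty$. In particular, all runs are almost surely finite.

\subsection{The Probability of a Mistake}

Let $u_n$ and $u'_n$ be the probabilities that a correct run and a wrong run, respectively, start at time $n$, and let $v_n=u_n+u_n'$. The main step is to show that $v_n\to0$.

Decomposing the event $a_n=\theta$ by the start of the current run gives $\sum_{k<n}u_{n-k}A(k)\le C$. A wrong run has length one with probability at least $1/C$, and so $u'_n\le Cu_{n+1}$. Therefore
\begin{equation}\label{eq:renewal}
\sum_{k<n}v_{n-k}A(k)\le C+C^2.
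\end{equation}

Fix $1\le d\le n$. Let $I=\{n-d+1,\ldots,n\}$, and let $\sigma$ be the first time after $n-d$ at which a run starts. The probability of a switch is nonincreasing along a run, so $\BP(\sigma=t)$ is nonincreasing in $t\in I$. Hence
\[
\BE\big[(n+1-\sigma)^+\big]\ge\frac d2\,\BP(\sigma\in I)\ge\frac d2\,v_n.
\]
The runs that start in $I$ cover the $(n+1-\sigma)^+$ periods from $\sigma$ to $n$, and each covers at most $\min(\tau,d)$ of them. So for a constant $C_1$,
\[
v_n\,\frac{d}{\bar A(d)}\le C_1\sum_{k<d}v_{n-k}.
\]
Multiply by $f(d)=A(d-1)-A(d)$ and sum over $d\le n$. By \eqref{eq:renewal},
\begin{equation}\label{eq:vn}
v_n\sum_{d=1}^n\frac{d\,f(d)}{\bar A(d)}\le C_1\sum_{k<n}v_{n-k}\big(A(k)-A(n)\big)\le C_1(C+C^2).
\end{equation}

The series on the left, which is of a type used by \cite{Erickson}, diverges. To see this, note that $\bar A(d)$ and $d/\bar A(d)$ are both nondecreasing, so that $d/\bar A(d)\ge\min(d,N)/\bar A(N)$ for all $d$ and $N$. Since $\sum_df(d)=1$ and $\sum_df(d)\min(d,N)=\bar A(N)$, for every $D$ we have
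\[
\sum_{d>D}\frac{d\,f(d)}{\bar A(d)}\ge1-\frac{D}{\bar A(N)}.
\]
Letting $N\to\infty$ shows that every tail of the series is at least one. Thus \eqref{eq:vn} implies $v_n\to0$.

Finally, by \eqref{eq:BA} and \eqref{eq:renewal}, there is a constant $C_2$ such that for all $K\le n$,
\[
\BP(a_n\ne\theta)\le C\sum_{k<n}v_{n-k}B(k)\le C\sum_{k<K}v_{n-k}+C_2A(K)^{\rho-1}.
\]
Letting $n\to\infty$ and then $K\to\infty$ gives $\BP(a_n\ne\theta)\to0$.

\subsection{The Fraction of Mistakes}

Let $X_i$ and $Y_i$ be the lengths of the $i$th correct run and the $i$th wrong run. Fix $\xi\in(1/\rho,1)$ and $\delta>0$. For $n=2,4,8,\ldots$, let $t=t_n$ be the least integer with $A(t)\le n^{-\xi}$. Then $t_n\to\infty$ and $\bar A(t)\ge tn^{-\xi}$. By \eqref{eq:BA},
\[
\BP\Big(\max_{i\le2n}Y_i>t\Big)=O(n^{1-\xi\rho}).
\]

Consider the sums $\sum_{i\le n}\min(X_i,t)$ and $\sum_{i\le2n}\min(Y_i,t)$. Given the history at the start of its run, each term has second moment $O(t\bar A(t))$. The terms minus their conditional means are martingale differences. By Chebyshev's inequality, the probability that either sum differs from the sum of its conditional means by more than $\delta n\bar A(t)$ is
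\[
O\left(\frac{t}{\delta^2n\bar A(t)}\right)=O(\delta^{-2}n^{\xi-1}).
\]
For the first sum, the conditional means add up to at least $n\bar A(t)/C$. For the second, they add up to at most $2Cn\bar B(t)$, which is $o(n\bar A(t))$ because $B/A\to0$ and $\bar A\to\infty$.

Both probability bounds are summable over powers of two, and $\delta$ is arbitrary. By the Borel--Cantelli lemma, almost surely
\[
\frac{\sum_{i\le2n}Y_i}{\sum_{i\le n}X_i}\to0\qquad\text{along }n=2,4,8,\ldots
\]
If the number of correct runs completed by time $N$ lies in $[n,2n)$, then $W_N/N$ is at most this ratio. Hence $W_N/N\to0$ almost surely, which completes the proof of Lemma~\ref{lem:char}.\qed

\section{Proof of Theorem~\ref{thm:main}}

Clearly (ii) implies (i).

\subsection{Necessity}

Suppose that the evidence against $a$ has an atom of mass $c>0$ at $b_a$, and take any perceived distribution. Agents use threshold rules. So in state $a$, after any history, the probability of a mistake is either zero or at least $(1-b_a)c$.

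If $\BE[W_N]=o(N)$, then this probability must be zero after some history of positive probability. At that history the public belief gives $a$ probability at least $(1+b_a)/2$. Observing $a$ does not lower it, by \eqref{eq:Psi}, and so all later agents choose $a$. As signals are bounded, the same history has positive probability in state $a'$. This contradicts $\BE[W_N]=o(N)$. Hence (i) implies (iii).

\subsection{Choosing the Dynamics}

In the next lemma, $y$ will be the distance to the cascade set, and $\ee^{-s(y)}$ the probability that a correct run continues for one more period.

Let $s$ be a positive, nondecreasing function on $(0,y_0]$ with $s(0+)=0$, and let $\ve>0$. Call a map $\Phi$ of $(0,y_0]$ into itself \emph{admissible} if it is nondecreasing and $1$-Lipschitz, and
\[
y-\ve s(y)\le\Phi(y)<y\qquad\text{for all }y.
\]
Every orbit of an admissible map decreases strictly to zero.

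\begin{lemma}\label{lem:design}
Let $s_h$ and $s_\ell$ be two such functions, on $(0,y_{0,h}]$ and $(0,y_{0,\ell}]$, and let $\ve>0$. There are admissible maps $\Phi_h$ and $\Phi_\ell$ such that the sums $H_a(n)=\sum_{k<n}s_a(\Phi_a^k(y_{0,a}))$ satisfy
\[
H_a(n)\to\infty,\qquad\sum_n\ee^{-H_a(n)}=\infty,\qquad\sup_n|H_h(n)-H_\ell(n)|<\infty.
\]
\end{lemma}

\begin{proof}
Call $\sum_{k\ge0}s(\Phi^k(y_0))$ the \emph{total} of $\Phi$. We start from a map with a finite total and slow it down at widely separated times. In the first two steps $a$ is fixed.

\emph{Step 1: a finite total.} Define
\[
\zeta(y)=\sup\{t\in(0,y]:s(t)\le y\},\qquad r(y)=\frac1{2y_0}\int_0^y\zeta,\qquad\chi(y)=\sup_{0<t\le y}\big(t-\ve s(t)\big).
\]
The function $\zeta$ is positive and nondecreasing. Hence $r$ is nondecreasing and $1$-Lipschitz, with $0<r(y)\le\zeta(y)/2\le y/2$ and $s(r(y))\le y$. Since $s$ is nondecreasing, $\chi$ is nondecreasing and $1$-Lipschitz, and
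\[
y-\ve s(y)\le\chi(y)\le\max\{y/2,\ y-\ve s(y/2)\}<y.
\]
So $\Phi_0=\max(r,\chi)$ is admissible.

Let $y'=\Phi_0(y)$. If $y'=r(y)$, then $s(y')\le y\le2(y-y')$. Otherwise $y'=\chi(y)>\chi(y')$, so the supremum that defines $\chi(y)$ can be restricted to $t\in(y',y]$. This gives $y'\le y-\ve s(y')$. In both cases $s(y')\le\max(2,1/\ve)(y-y')$. Therefore $s$ is summable along every orbit of $\Phi_0$.

\emph{Step 2: slowing down.} Let $\Phi$ be admissible and equal to $\Phi_0$ near zero. Fix a time $n$, put $\hat y=\Phi^n(y_0)$, and for $c>0$ define
\[
\Phi_{[c]}(y)=\max\big\{\Phi(y),\ \min(y,\hat y)-c\big\}.
\]
This map is admissible. It equals $\Phi$ on $(0,c]$, so it equals $\Phi_0$ near zero and its total $\Sigma(c)$ is finite. It also equals $\Phi$ wherever $\Phi(y)\ge\hat y$, so the orbit of $y_0$ is unchanged through time $n$.

Each point $y_k(c)$ of the new orbit is continuous and nonincreasing in $c$. Thus $\Sigma$ is nonincreasing. It equals the total of $\Phi$ for $c\ge\hat y$. It tends to infinity as $c\to0$, because $y_{n+i}(c)\ge\hat y-ic$. Since the points of an orbit are distinct, dominated convergence gives
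\[
\Sigma(c-)-\Sigma(c+)\le\sum_{k\ge1}\big(s(y_k(c)+)-s(y_k(c)-)\big)\le s(y_0).
\]
Hence $\Sigma$ takes a value in every closed interval of length greater than $s(y_0)$ whose left end is at least the total of $\Phi$.

\emph{Step 3: induction.} Choose $D$ larger than $s(y_0)$ and than the total of $\Phi_0$, for both values of $a$. Let $n_0=0$. Suppose that for both values of $a$ we have a map $\Phi_{j-1}$ as in Step 2, with total in $[(j-1)D,jD]$. Choose a common time $n_j\ge n_{j-1}+\ee^{jD}$ so large that, for both, $\Phi_{j-1}^{n_j}(y_0)\le1/j$ and the terms with $k\ge n_j$ contribute at most $D$ to the total. Apply Step 2 at time $n_j$ to obtain $\Phi_j$ with total in $[jD,(j+1)D]$.

We have $\Phi_j(y)=\Phi_{j-1}(y)$ whenever $1/j\le\Phi_0(y)$. So at each point the sequence $\Phi_j$ is eventually constant, and its limit $\Phi$ is admissible. The orbit of $y_0$ under $\Phi$ agrees with its orbit under $\Phi_j$ through time $n_{j+1}$. Hence, for both values of $a$ and every $j\ge1$,
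\[
(j-2)D\le H_a(n)\le(j+1)D\qquad\text{for }n_j\le n\le n_{j+1}.
\]
This gives the first and third claims. Each block $n_j\le n<n_{j+1}$ contributes at least one to $\sum_n\ee^{-H_a(n)}$, which gives the second.
\end{proof}

\subsection{Constructing the Perceived Distribution}

Assume (iii). We specify a distribution by its two tails, that is, by the mass of $\{x>m\}$ for $m\in[0,b_a]$ and each $a$, and we place the remaining mass at $0$. It has mean zero when the two tails have the same integral.

\emph{Step 1: a base distribution.} We first find a cascade-free, mean-zero distribution $\nu$ that has the endpoints of $\mu$, no atoms outside $0$, and tails $T^\nu_a\le S_a$. If $\mu$ is non-atomic and cascade-free, take $\nu=\mu$. Otherwise let
\[
T^\nu_a(m)=\delta_a\,\ee^{-Km}\int_m^{b_a}S_a ,
\]
where $\delta_h,\delta_\ell\in(0,1/2)$ are chosen to make the mean zero. Then $T^\nu_a\le S_a$, and $Q^\nu_a(m)\le T^\nu_a(m)<(b_a-m)/2$ for $m<b_a$, so \eqref{eq:free} holds. Also
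\[
e^\nu_a(m)-m=\frac{1}{T^\nu_a(m)}\int_m^{b_a}T^\nu_a\le\frac1K.
\]
By \eqref{eq:Jbound}, $J^\nu_a<b_{a'}$ when $K$ is large.

\emph{Step 2: the ends of the support.} Fix a small $\eta>0$. For each $a$, let $b=b_a$ and $m_0=b-\eta$. On $[m_0,b)$ use the coordinate $y=\artanh b-\artanh m$, and set $s(y)=-\log(1-p(m))$. This function is positive and nondecreasing in $y$, and $s(0+)=0$ by (iii). Moreover, $s(y)\le S(m)/(1-p(0))$.

Take $\Phi$ from Lemma~\ref{lem:design}, for an $\ve$ to be chosen below, and define
\[
w(m)=\tanh\big(y-\Phi(y)\big),\qquad w(b)=0.
\]
Then $w$ is Lipschitz and nonincreasing on $[m_0,b]$, and $0<w(m)\le\ve s(y)$ for $m<b$. Define $T$ on $[m_0,b]$ by
\[
\log\big(1-T(m)\big)=\int_m^b\frac{w'(t)}{t+w(t)}\,\dd t.
\]
It is Lipschitz and nonincreasing, with $T(b)=0$ and $0<T(m)\le w(m)/m_0$ for $m<b$.

Differentiating gives $(m+w)T'=(1-T)w'$ almost everywhere, that is, $(w(1-T))'=mT'$. A distribution with tail $T$ has $Q'=mT'$, and both $Q$ and $w(1-T)$ vanish at $b$. Thus $w=Q/(1-T)$, as in \eqref{eq:Psi}. That equation can be written as $\artanh\Psi=\artanh m+\artanh w$. So on $[m_0,b)$, the map $\Psi$ is exactly $\Phi$ in the coordinate $y$.

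Choose $\ve$ so small that, for both values of $a$,
\begin{equation}\label{eq:small}
T\le S\ \text{ on }[m_0,b]\qquad\text{and}\qquad T(m_0)\le m_0T^\nu(m_0).
\end{equation}

\emph{Step 3: the rest of the support.} For $m\in[0,m_0]$ let
\[
T(m)=c_a\big(T^\nu(m)-T^\nu(m_0)\big)+T(m_0).
\]
As $\eta\to0$, both $T^\nu(m_0)$ and $T(m_0)$ tend to zero. We can therefore choose $c_h,c_\ell\in(0,1]$, tending to one as $\eta\to0$, so that the two tails have equal integrals. By \eqref{eq:small}, $T\le T^\nu\le S$ on $[0,m_0]$. In particular, $T_h(0)+T_\ell(0)\le1$. These tails thus define a mean-zero distribution $\tilde\mu$, which tends to $\nu$ in total variation as $\eta\to0$.

\emph{Step 4: verification.} The distribution $\tilde\mu$ has the endpoints of $\mu$ and no atoms outside $0$. On $[m_0,b)$ the map $\Psi$ is nondecreasing and less than $b$, since $\Phi$ is admissible. By \eqref{eq:small}, $Q(m_0)\le T(m_0)\le Q^\nu(m_0)$. So on $[0,m_0]$ we have both $Q\le Q^\nu$ and $T\le T^\nu$, and \eqref{eq:free} is inherited from $\nu$.

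By \eqref{eq:Jbound}, $J_a<b_{a'}$ on an interval $[\hat m,b_a)$ that does not depend on $\eta$. On $[0,\hat m]$, as $\eta\to0$, the function $J_a$ converges uniformly to the continuous function $J_a^\nu<b_{a'}$. Hence $\tilde\mu$ is regular for all small $\eta$.

On the reference paths that start at $m_0$ we have $A_a=\ee^{-H_a}$. By Lemmas~\ref{lem:design} and~\ref{lem:char}, society learns. In particular, $\tilde\mu\ne\mu$.

Finally, $\int(z-t)^+\dd\tilde\mu\le\int(z-t)^+\dd\mu$ for every $t$. For $t\ge0$ this follows from $T_\ell\le S_\ell$. For $t<0$ it follows from $T_h\le S_h$ and the equality of the means. So $\tilde\mu$ is a mean-preserving contraction of $\mu$, which proves (ii). When $\mu$ is non-atomic and cascade-free we took $\nu=\mu$, and so letting $\eta\to0$ proves the last claim of the theorem.\qed

\section{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:rates}}

In this section and the next, all distributions are symmetric, and we use the same reference path for both actions. Let $G(m)=\int_m^bS$, and write $y_k=b-m_k$, $S_k=S(m_k)$ and $G_k=G(m_k)$.

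We use the following elementary fact. If $y_k$ decreases to zero and $y_k-y_{k+1}=\Theta(y_k^{1+\gamma})$ with $\gamma>0$, then $y_{k+1}^{-\gamma}-y_k^{-\gamma}=\Theta(1)$ by the mean value theorem, and so
\begin{equation}\label{eq:rec}
y_k=\Theta(k^{-1/\gamma}).
\end{equation}

\begin{lemma}\label{lem:dilution}
Let $\mu$ be symmetric and non-atomic, and let $\tilde\mu$ be a cascade-free dilution of degree $\kappa$. Then $\tilde\mu$ is regular, $y_k-y_{k+1}=\Theta(G_k)$, and
\[
\log A(n)=\frac{\kappa}{1+b}\log G_n+O(E_n),\qquad\log B(n)=\frac{\kappa}{1-b}\log G_n+O(E_n),
\]
where $E_n=1+\sum_{k<n}S_k(y_k+S_k)$. Furthermore, $E_n=o(|\log G_n|)$.
\end{lemma}

\begin{proof}
The dilution is non-atomic and has endpoints $\pm b$. Near $b$ its density at $m$ is
\[
\int_{x>m}\frac{g(m/x)}{x}\,\dd\mu=O(S(m)).
\]
So $T$, $Q$ and $w$ are Lipschitz there, with derivatives that tend to zero as $m\to b$. Therefore
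\begin{equation}\label{eq:deriv}
\Psi'=\frac{1-w^2+(1-m^2)w'}{(1+mw)^2}
\end{equation}
is positive almost everywhere near $b$, and $\tilde\mu$ is regular.

Let $y=b-m$. As $g$ is Lipschitz near $1$, uniformly over $x\in(m,b]$,
\[
\BP(V>m/x)=\frac{x-m}{\kappa b}\,\big(1+O(y)\big).
\]
Since $\int_{x>m}(x-m)\,\dd\mu=G(m)$, we obtain $T=\frac{G}{\kappa b}(1+O(y))$ and $Q=\frac G\kappa(1+O(y))$. Also $G\le y$. Hence, with $\beta=(1-b^2)/\kappa$,
\[
\Psi(m)-m=\frac{(1-m^2)w}{1+mw}=\beta\,G(m)\big(1+O(y)\big).
\]
In particular, $y_k-y_{k+1}=\Theta(G_k)$.

The difference $G_k-G_{k+1}$ lies between $S_{k+1}(m_{k+1}-m_k)$ and $S_k(m_{k+1}-m_k)$. Put $\ve_k=S_k(y_k+S_k)+S_k-S_{k+1}$. As $S_k\to0$, it follows that
\begin{equation}\label{eq:logG}
\log(G_k/G_{k+1})=\beta S_k+O(\ve_k).
\end{equation}
From the definitions of $p$ and $q$,
\[
-\log(1-p(m_k))=(1-b)S_k+O(\ve_k),\qquad-\log(1-q(m_k))=(1+b)S_k+O(\ve_k).
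\]
Summing these three estimates over $k<n$, and noting that $\sum_{k<n}\ve_k\le E_n$, gives the formulas for $A$ and $B$.

Since $G_n\to0$ and $\ve_k=O(S_k)$, equation \eqref{eq:logG} implies that $\sum_kS_k=\infty$. Thus $E_n=o(\sum_{k<n}S_k)$. By \eqref{eq:logG} again, $|\log G_n|\sim\beta\sum_{k<n}S_k$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
In both parts the dilution has degree $\kappa\le1/2$, and it is cascade-free by Lemma~\ref{lem:free}. By Lemma~\ref{lem:dilution}, $A(n)=G_n^{\kappa/(1+b)+o(1)}$. So $A(n)\to0$, and $A(n)\ge G_n^{1/2}$ for large $n$. As $\mu$ has a bounded density, $G_n=O(y_n^2)$. Hence for some $c>0$ and all large $n$,
\[
A(n)\ge\frac{G_n}{G_n^{1/2}}\ge c\,\frac{y_n-y_{n+1}}{y_n}.
\]
The right side is not summable, because $y_n$ is positive and tends to zero. By Lemma~\ref{lem:char}, society learns.
\end{proof}

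\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The dilution is cascade-free by Lemma~\ref{lem:free}, so Lemma~\ref{lem:dilution} applies. By tail-regularity, $G_k=\Theta(y_k^{\alpha+1})$. Thus \eqref{eq:rec} gives
\[
y_k=\Theta(k^{-1/\alpha}),\qquad S_k=\Theta(1/k),\qquad G_k=\Theta(k^{-(\alpha+1)/\alpha}).
\]
It follows that $E_n$ is bounded, and therefore
\[
A(k)=\Theta(k^{-\kappa/\bar\kappa}),\qquad B(k)=\Theta(k^{-\kappa/\kappa^*}).
\]
By Lemma~\ref{lem:char}(ii), society learns if and only if $\kappa\le\bar\kappa$. The sum $\sum_{1\le k<N}k^{-\gamma}$ has order $N^{1-\gamma}$, $\log N$ or $1$, according to whether $\gamma$ is less than, equal to or greater than one. Substituting in Lemma~\ref{lem:char}(i), and using $\kappa^*/\bar\kappa=\lambda$, gives the five cases.
\end{proof}

\section{Proofs of Propositions~\ref{prop:barrier}, \ref{prop:gap} and~\ref{prop:robust}}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
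Fix $\gamma\in(0,\lambda)$. By \eqref{eq:pq}, $q\le p/\lambda$. Also $p(m_k)\to0$, since $\mu$ is non-atomic. So $1-q(m_k)\ge(1-p(m_k))^{1/\gamma}$ for large $k$, and hence $A(k)\le C_3B(k)^\gamma$ for a constant $C_3$. By Jensen's inequality, $\bar A(N)\le C_3N^{1-\gamma}\bar B(N)^\gamma$. Therefore
\[
\frac{N\bar B(N)}{\bar A(N)}\ge\frac{N^\gamma\bar B(N)^{1-\gamma}}{C_3}\ge\frac{N^\gamma}{C_3}.
\]
As $\gamma<\lambda$ was arbitrary, the claim follows from Lemma~\ref{lem:char}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By \eqref{eq:Psi}, $y_k-y_{k+1}=\Theta(y_k^{\tilde\alpha})$. Both $p(m_k)$ and $q(m_k)$ are $\Theta(y_k^\alpha)$. If $\tilde\alpha\le1$, then $y_k$ decays at least geometrically. If $\tilde\alpha>1$, then $y_k^\alpha=\Theta(k^{-\alpha/(\tilde\alpha-1)})$ by \eqref{eq:rec}.

For $\tilde\alpha<\alpha+1$ we thus have $\sum_kq(m_k)<\infty$. So $B(k)\not\to0$, and by Lemma~\ref{lem:runs} a wrong run lasts forever with positive probability. For $\tilde\alpha>\alpha+1$ we have $A(k)\le\exp(-ck^{\gamma})$ for some $c,\gamma>0$. Since $B\le A$, all runs are finite, and $\BE[W_N]=\Theta(N)$ by Lemma~\ref{lem:char}(i).
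\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
A subscript $t$ refers to the perceived distribution of $tVz$, whose endpoints are $\pm tb$. We have $w_t(m)=t\,w(m/t)$ and $e_t(m)=t\,e(m/t)$. The true switching probabilities $p$ and $q$ do not depend on $t$. They are continuous, and vanish for $m\ge b$.

We first check that \eqref{eq:compare} holds with a single constant for all $t$ near $1$. By \eqref{eq:deriv} and $w_t'(m)=w'(m/t)$, there is $m^*<b$ such that, for these $t$, the map $\Psi_t$ is strictly increasing on $[m^*,tb]$. It fixes $tb$, and on $[0,m^*]$ it converges uniformly to $\Psi$ as $t\to1$. Hence it maps $[0,tb)$ into itself, and every action has positive perceived probability.

The bounds \eqref{eq:Jbound} hold for $J_t$, with $tb$ in place of $b$. Using the second bound near $tb$ and the first elsewhere, we find $\bar m\in[m_0,b)$ such that every run starts from a confidence in $[0,\bar m]$, for all $t$ near $1$. Choose $K$ and $L$ that satisfy \eqref{eq:KL} at $t=1$. These strict inequalities persist for $t$ near $1$. The proof of Lemma~\ref{lem:runs} therefore gives \eqref{eq:compare}, for correct and for wrong runs, with $C=(1-q(0))^{-L}$.

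Now apply \eqref{eq:upper}. Since $q\ge p$, the ratio $B_t(k)/A_t(k)$ is nonincreasing in $k$, and so $\bar B_t(N)/\bar A_t(N)$ is nonincreasing in $N$. Thus for every fixed $M$,
\[
\limsup_{N\to\infty}\frac{\BE[W^t_N]}{N}\le C(2C+1)\,\frac{\bar B_t(M)}{\bar A_t(M)}.
\]
As $t\to1$, the ratio on the right converges to $\bar B(M)/\bar A(M)$. Society learns at $t=1$, so by Lemma~\ref{lem:char}(i) this tends to zero as $M\to\infty$.
\end{proof}

\end{document}
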